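# Hypothesis Testing under Mutual Information Privacy: The Exact High Privacy Limit and a Constant-Factor Formula at Every Privacy Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the samples for a binary hypothesis test must pass through a privacy mechanism, the best type-II error exponent is the largest output relative entropy that the leakage constraints allow. For mutual information leakage, bounded under each hypothesis, Liao, Sankar, Tan and Calmon solved a Euclidean approximation of this problem. This paper treats the problem itself. We determine the exact high privacy limit and attain it with an explicit mechanism having at most three outputs. The Euclidean mechanism is generically suboptimal in this limit, by a factor that can be arbitrarily large. The best two-output mechanism can lose a factor approaching two, and no more. We then give a formula that determines the optimal exponent up to absolute constant factors, simultaneously for all alphabets, source pairs and leakage budgets.

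## I. INTRODUCTION

A statistician who wants to decide between two models for a population often sees only randomized versions of the individual records. The randomization protects the respondents but slows the decay of the error probability. Liao, Sankar, Tan and Calmon [1] formulated this tradeoff as the maximization of the output relative entropy subject to a mutual information constraint under each hypothesis. The problem is not a convex program. They replaced it, for small leakage, by a Euclidean information-theoretic (E-IT) approximation, and their main theorem solves that approximation in closed form. They left the other privacy regimes open.

In this paper we work with the original problem. Theorem 1 gives its exact high privacy limit. The E-IT direction remains the right statistic, but in general it must be exponentiated and used to trigger rare outputs. Theorem 2 covers every privacy level. It shows that the optimal exponent equals, up to absolute constants, the larger of a fractional knapsack value and the value of a single threshold test.

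**Related work**: The journal version [2] of [1] extends the E-IT approximation to Rényi divergences and to several hypotheses, and keeps the same solution for the binary problem. Rare outputs are known to matter at low rates in capacity per unit cost [4], in strong data processing inequalities [5], and in rate-distortion theory [6].

The closest recent work is that of Zou *et al.* [7], who find the zero-rate slope of the rate-distortion function under Bregman losses. If one of our two constraints is dropped, our problem becomes an instance of theirs, with generalized Kullback–Leibler or Itakura–Saito loss. The values $\sigma(0)$ and $\sigma(1)$ below, and the two conditions in (10), therefore correspond to their Theorem 5 and Proposition 6. Our Lemma 2 uses the same information projection [8]. What Theorem 1 and Propositions 1 and 2 add is the solution under both constraints, where a third output can be necessary. The results of [7] concern rates tending to zero for a fixed source, whereas Theorem 2 is uniform over sources and budgets.

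Tang and Han [9] maximize Chernoff information under one mutual information constraint, and give cardinality bounds and an iterative algorithm. Our treatment of binary sources uses a curvature argument similar to that of Tang and Chen [10]. Optimal or near-optimal testing mechanisms are known under local differential privacy [11]–[13] and communication constraints [14]. Logarithmic tail weights like those in Theorem 2 appear in the Bobkov–Götze criterion for logarithmic Sobolev inequalities [15]. We know of no earlier characterization of the problem in [1] that holds up to absolute constants.

## II. NOTATION

Vectors and matrices are bold, $\mathbf 1$ is the all-ones vector, and $\mathbf 1_{\mathcal A}$ is the indicator of a set $\mathcal A$. Logarithms are natural, and $\operatorname{Log}x=1+\max\{\log x,0\}$. For $\lambda\in[0,1]$ and a pair $\mathbf x=(x_1,x_2)$, we write $\bar\lambda=1-\lambda$ and $\langle\mathbf x\rangle_\lambda=\lambda x_1+\bar\lambda x_2$. For $x\ge0$ and $y>0$, let
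$$\Phi(x,y)=x\log(x/y)-x+y .$$
This function is nonnegative, convex and homogeneous of degree one, hence subadditive. It increases when either argument moves away from the other.

## III. SYSTEM MODEL

The samples are i.i.d. according to one of two distinct distributions $\mathbf p_1,\mathbf p_2$ on $\{1,\dots,M\}$. As in [1], all their entries are positive. Put $\boldsymbol\Delta=\mathbf p_1-\mathbf p_2$ and $L_i=p_{1i}/p_{2i}$. Each sample passes independently through an $M\times N$ row-stochastic matrix $\mathbf W$. By the Chernoff–Stein lemma [3], the resulting type-II error exponent is $D(\mathbf p_1\mathbf W\|\mathbf p_2\mathbf W)$, which we call the utility. For budgets $\boldsymbol\epsilon=(\epsilon_1,\epsilon_2)$ with $\epsilon_1,\epsilon_2>0$, the tradeoff is
$$U(\boldsymbol\epsilon)=\sup\{D(\mathbf p_1\mathbf W\|\mathbf p_2\mathbf W):\ I(\mathbf p_k,\mathbf W)\le\epsilon_k,\ k=1,2\}.\tag{1}$$
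We allow any finite $N$. All our constructions have $N\le M$, so the results also hold under that restriction, which is imposed in [1].

A *column* is a nonzero vector $\mathbf w\ge0$. For a column we write $a=\mathbf p_1\cdot\mathbf w$, $b=\mathbf p_2\cdot\mathbf w$, and
$$d(\mathbf w)=\Phi(a,b),\qquad c_k(\mathbf w)=\sum_i p_{ki}\Phi(w_i,\mathbf p_k\cdot\mathbf w).$$
These functions are homogeneous of degree one. A mechanism is a list of columns that sum to $\mathbf 1$. Its utility is the sum of $d$ over its columns, and $I(\mathbf p_k,\mathbf W)$ is the sum of $c_k$.

For $\lambda\in[0,1]$, define
$$\mathbf r=\lambda\mathbf p_1+\bar\lambda\mathbf p_2,\qquad z_i=\Delta_i/r_i,\qquad V=\boldsymbol\Delta\cdot\mathbf z=\sum_i r_iz_i^2 .\tag{2}$$
The mechanism of [1, Theorem 2] perturbs a matrix with equal positive rows by a rank-one matrix of size $O(\sqrt{\epsilon_1+\epsilon_2})$. Its perturbation vector is proportional to $\mathbf z$ for a suitable $\lambda$.

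## IV. MAIN RESULTS

We first give the exact high privacy limit and compare it with the E-IT solution. We then turn to arbitrary budgets.

Let $\mathbf e_{\lambda,\theta}=(e^{\theta z_i})_i$. For $\theta=+\infty$ or $-\infty$, let it be the indicator of the set where $z_i$ is largest or smallest. Define the leakage per unit of utility, $\boldsymbol\pi=(\pi_1,\pi_2)$, by
$$\pi_k(\lambda,\theta)=\frac{c_k(\mathbf e_{\lambda,\theta})}{d(\mathbf e_{\lambda,\theta})}\quad(\theta\ne0),\qquad \pi_k(\lambda,0)=\frac{\operatorname{Var}_{\mathbf p_k}(\mathbf z)}{V^2},$$
and set
$$\sigma(\lambda)=\min_{\theta\in[-\infty,\infty]}\langle\boldsymbol\pi(\lambda,\theta)\rangle_\lambda,\qquad S(\boldsymbol\epsilon)=\min_{\lambda\in[0,1]}\frac{\langle\boldsymbol\epsilon\rangle_\lambda}{\sigma(\lambda)} .\tag{3}$$
Thus $S$ is an optimization over two scalars, whatever the alphabet size.

**Theorem 1.** *For all budgets, $U(\boldsymbol\epsilon)\le S(\boldsymbol\epsilon)$. For fixed $\mathbf p_1,\mathbf p_2,\boldsymbol\epsilon$,*
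$$U(t\boldsymbol\epsilon)=tS(\boldsymbol\epsilon)-O(t^2)\qquad(t\downarrow0).\tag{4}$$
*More precisely, let $\lambda$ attain $S(\boldsymbol\epsilon)$. There are $J\le\min\{2,M-1\}$ distinct finite minimizers $\theta_j$ of $\langle\boldsymbol\pi(\lambda,\cdot)\rangle_\lambda$ and weights $s_j>0$ such that*
$$\sum_j s_j=S(\boldsymbol\epsilon),\qquad \sum_j s_j\pi_k(\lambda,\theta_j)\le\epsilon_k,\quad k=1,2.\tag{5}$$
*For a suitable $\tau=t-O(t^2)$, the following mechanism with $J+1\le3$ outputs is feasible for $t\boldsymbol\epsilon$ and attains (4).*

1. *For each $\theta_j\neq0$, it has the column*
$$\tau s_j\,\mathbf e_{\lambda,\theta_j}/d(\mathbf e_{\lambda,\theta_j}).\tag{6}$$
2. *Let $\mathbf w^0$ be $\mathbf 1$ minus the sum of the columns (6). If no $\theta_j$ is zero, the last column is $\mathbf w^0$. If $\theta_j=0$, the last two columns are*
$$\tfrac12\big(\mathbf w^0\pm\sqrt{2\tau s_j}\,\mathbf z/V\big).\tag{7}$$

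**Remark 1.** The cases $\lambda=1$, $\lambda=0$ and $0<\lambda<1$ correspond to the three cases of [1, Theorem 2]. The columns (7) are perturbations of the E-IT type. The columns (6) are outputs of probability $O(t)$ that change the posterior by an amount that does not vanish with $t$.

Call a family of mechanisms indexed by $t$ *perturbative* if $|W_{ij}-w_{0j}|\le\rho\,w_{0j}$ for some probability vectors $\mathbf w_0(t)$ and some $\rho(t)\to0$. This is the model of [1]. Define
$$\sigma_0(\lambda)=\frac1V-\lambda\bar\lambda,\qquad S_0(\boldsymbol\epsilon)=\min_{\lambda\in[0,1]}\frac{\langle\boldsymbol\epsilon\rangle_\lambda}{\sigma_0(\lambda)}.\tag{8}$$

**Proposition 1.** *Every perturbative family with leakages at most $(1+o(1))t\epsilon_k$ satisfies*
$$D(\mathbf p_1\mathbf W\|\mathbf p_2\mathbf W)\le(1+o(1))\,tS_0(\boldsymbol\epsilon).\tag{9}$$
*For Lebesgue-almost every source pair,*
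$$\sum_i\frac{\Delta_i^3}{p_{2i}^2}\ne\Big(\sum_i\frac{\Delta_i^2}{p_{2i}}\Big)^2\quad\text{and}\quad\sum_i\frac{\Delta_i^3}{p_{1i}^2}\ne-2\Big(\sum_i\frac{\Delta_i^2}{p_{1i}}\Big)^2.\tag{10}$$
*Whenever (10) holds, $S_0(\boldsymbol\epsilon)<S(\boldsymbol\epsilon)$ for all but finitely many values of $\epsilon_1/\epsilon_2$. The ratio $S/S_0$ is unbounded, already for $M=2$.*

Two outputs suffice for the E-IT problem. For (1), the cost of this restriction is as follows.

**Proposition 2.** *Two outputs always achieve utility $\frac12tS(\boldsymbol\epsilon)-O(t^2)$ at budgets $t\boldsymbol\epsilon$. For every $\gamma>0$, there is an instance with $M=3$ in which, for all $t>0$, every feasible two-output mechanism has utility at most $(\frac12+\gamma)tS(\boldsymbol\epsilon)$.*

The remainder in (4) depends on the sources. Our last result has no such dependence.

Divide the symbols into two *sides*, $\mathcal X_+=\{i:L_i>1\}$ and $\mathcal X_-=\{i:L_i<1\}$. Symbols with $L_i=1$ are omitted from the definitions below. Order each side by decreasing $|\log L_i|$, breaking ties arbitrarily. Write $j\preceq i$ if $j$ is on the side of $i$ and does not come after $i$. Put
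$$q_i=\max\{p_{1i},p_{2i}\},\qquad T_i=\sum_{j\preceq i}q_j\le1,\qquad d_i=\Phi(p_{1i},p_{2i}),$$
$$\ell_{1i}=1+\log(1/T_i),\qquad \ell_{2i}=\ell_{1i}+\max\{\log L_i,0\}.$$
Define the fractional knapsack value
$$K(\boldsymbol\epsilon)=\max\Big\{\sum_i d_if_i:\ 0\le f_i\le1,\ \sum_ip_{ki}\ell_{ki}f_i\le\epsilon_k,\ k=1,2\Big\}.\tag{11}$$
For a set $\mathcal A$, let $\alpha=\mathbf p_1(\mathcal A^c)$ and $\beta=\mathbf p_2(\mathcal A)$. Define
$$B(\boldsymbol\epsilon)=\max_{\mathcal A}\ \min\Big\{\log\frac1\beta,\ \frac{\epsilon_1}{\alpha}\log\frac1\beta,\ \frac{\epsilon_2}{\beta}\Big\},\tag{12}$$
where $\mathcal A$ ranges over the threshold sets $\{i:L_i\ge x\}$ with $\alpha,\beta\le\frac14$. If there is no such set, $B=0$.

**Theorem 2.** *There is an absolute constant $C$ such that, for every $M$, every source pair and all budgets,*
$$\tfrac1{16}\max\{K(\boldsymbol\epsilon),B(\boldsymbol\epsilon)\}\le U(\boldsymbol\epsilon)\le C\max\{K(\boldsymbol\epsilon),B(\boldsymbol\epsilon)\}.\tag{13}$$
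*The lower bound is achieved by an explicit mechanism with at most $M$ outputs.*

**Remark 2.** If the total variation distance between the sources is below $\frac12$, then $\alpha+\beta>\frac12$ for every set, so $B=0$ and $K$ alone determines the tradeoff. By linear programming duality, an optimal $\mathbf f$ selects the symbols with $d_i>\eta_1p_{1i}\ell_{1i}+\eta_2p_{2i}\ell_{2i}$ for two multipliers $\eta_1,\eta_2\ge0$, and is fractional only where equality holds. The price of a symbol, per unit of its probability, thus depends on its likelihood ratio and its tail mass $T_i$. The proof gives $C<1.4\cdot10^6$, which we have not tried to optimize.

## V. PROOFS OF THE MAIN RESULTS

### A. Related Lemmas

**Lemma 1.** *For $x\ge0$, $y>0$ and any column $\mathbf w$,*
$$\frac{(x-y)^2}{2\max\{x,y\}}\le\Phi(x,y)\le\frac{(x-y)^2}{y},\tag{14}$$
$$(\sqrt x-\sqrt y)^2\max\Big\{1,\tfrac13\operatorname{Log}\frac xy\Big\}\le\Phi(x,y)\le2(\sqrt x-\sqrt y)^2\operatorname{Log}\frac xy,\tag{15}$$
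$$c_k(\mathbf w)\le\sum_ip_{ki}\Phi(w_i,y).\tag{16}$$
*If $\psi\ge0$ is nonincreasing, then on either side*
$$\sum_i q_i\psi(T_i)\le\int_0^1\psi(x)\,dx.\tag{17}$$

*Proof.* The bounds (14) follow from $\partial_x^2\Phi=1/x$ and $\log u\le u-1$. For (15), Taylor's formula gives
$$\Phi(s^2,1)=4(s-1)^2\int_0^1(1-\xi)\big[1+\log(1+\xi(s-1))\big]\,d\xi .$$
For $s\ge1$ the logarithm lies between $\xi\log s$ and $\log s$. For $s\le1$ it lies between $\log(1-\xi)$ and $0$. Hence $\Phi(s^2,1)/(s-1)^2$ lies in $[2+\frac13\log s^2,\ 2+\log s^2]$ in the first case and in $[1,2]$ in the second. Homogeneity gives (15). The two sides of (16) differ by $\Phi(\mathbf p_k\cdot\mathbf w,y)$. Finally, the sum in (17) is a lower Riemann sum. ∎

The map $\boldsymbol\pi$ is positive and continuous on $[0,1]\times[-\infty,\infty]$. Indeed, $a-b=\sum_ir_iz_ie^{\theta z_i}$ has the sign of $\theta$, so $d(\mathbf e_{\lambda,\theta})>0$ for $\theta\ne0$. Near $\theta=0$, uniformly in $\lambda$, we have $c_k=\frac12\theta^2\operatorname{Var}_{\mathbf p_k}(\mathbf z)+O(\theta^3)$ and $d=\frac12\theta^2V^2+O(\theta^3)$. Continuity at $\pm\infty$ holds because $z_i$ is a strictly increasing function of $L_i$ for each $\lambda$. Thus the minima in (3) exist, and the range $\mathcal P$ of $\boldsymbol\pi$ is compact.

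**Lemma 2.** *Fix $\lambda$. For every column $\mathbf w$ and every $\mathbf v\in\mathbb R^M$,*
$$\langle\mathbf c(\mathbf w)\rangle_\lambda\ge\sigma(\lambda)\,d(\mathbf w),\tag{18}$$
$$\lambda\operatorname{Var}_{\mathbf p_1}(\mathbf v)+\bar\lambda\operatorname{Var}_{\mathbf p_2}(\mathbf v)\ge\sigma_0(\lambda)(\boldsymbol\Delta\cdot\mathbf v)^2.\tag{19}$$
*Moreover, $\sigma_0(\lambda)=\langle\boldsymbol\pi(\lambda,0)\rangle_\lambda\ge\sigma(\lambda)$. Every $\mathbf x\in\mathcal P$ satisfies $\langle\mathbf x\rangle_\lambda\ge\sigma(\lambda)$, with equality only if $\mathbf x=\boldsymbol\pi(\lambda,\theta)$ for a minimizer $\theta$ in (3).*

*Proof.* For (18), assume $d(\mathbf w)>0$ and scale so that $\mathbf r\cdot\mathbf w=1$. With $u=\sum_ir_iw_iz_i\neq0$, we have $a=1+\bar\lambda u$, $b=1-\lambda u$, and
$$\langle\mathbf c(\mathbf w)\rangle_\lambda=\sum_ir_iw_i\log w_i-\lambda a\log a-\bar\lambda b\log b.\tag{20}$$
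Let $\mathbf e$ be $\mathbf e_{\lambda,\theta}$ scaled in the same way. As $\theta$ runs over $[-\infty,\infty]$, its value of $u$ increases from $\min_i z_i$ to $\max_i z_i$. Choose $\theta\ne0$ so that $\mathbf e$ and $\mathbf w$ have the same $u$, and hence the same $a$, $b$ and $d$.

The support of $\mathbf e$ contains that of $\mathbf w$, and on it $\log e_i$ is affine in $z_i$. Therefore
$$\langle\mathbf c(\mathbf w)\rangle_\lambda-\langle\mathbf c(\mathbf e)\rangle_\lambda=\sum_ir_iw_i\log(w_i/e_i)\ge0,$$
with equality only if $\mathbf w=\mathbf e$. This proves (18).

For (19), subtract a constant so that $\mathbf r\cdot\mathbf v=0$. The left side is then $\sum_ir_iv_i^2-\lambda\bar\lambda(\boldsymbol\Delta\cdot\mathbf v)^2$. Cauchy–Schwarz gives $(\boldsymbol\Delta\cdot\mathbf v)^2\le V\sum_ir_iv_i^2$, with equality exactly when $\mathbf v$ is proportional to $\mathbf z$. This proves (19) and the formula for $\sigma_0$.

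For the last assertion, let $\mathbf x=\boldsymbol\pi(\lambda',\theta')$. Apply (18) and its equality case if $\theta'\ne0$. Apply (19) and its equality case if $\theta'=0$. ∎

**Lemma 3.** *Every minimizer $\theta$ in (3) is finite. If $M=2$, it is unique.*

*Proof.* Suppose an infinite $\theta$ is a minimizer. The column $\mathbf e_{\lambda,\theta}$ gives equality in (18) and has a zero entry, say entry $i$. Raising this entry to $\delta$ changes (20) by $r_i\delta\log\delta+O(\delta)$ and changes $d$ by $O(\delta)$. For small $\delta$ this violates (18).

Let $M=2$, take $\mathbf w=(x,1)$, and put $F(x)=\langle\mathbf c(\mathbf w)\rangle_\lambda-\sigma(\lambda)d(\mathbf w)\ge0$. Differentiation gives
$$xab^2F''(x)=\lambda p_{11}p_{12}b^2+\bar\lambda p_{21}p_{22}ab-\sigma(\lambda)\Delta_1^2x.\tag{21}$$
The right side is a polynomial of degree at most two, positive at $x=0$. By Rolle's theorem, $F$ has at most four positive zeros, counted with multiplicity.

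The zero $x=1$ has multiplicity at least two. If $\theta=0$ is a minimizer, then $F''(1)=0$, and $F\ge0$ raises this multiplicity to at least four. Each nonzero minimizer gives another zero of multiplicity at least two. Two minimizers would therefore give six zeros. ∎

### B. Proof of Theorem 1

Summing (18) over the columns of a feasible mechanism bounds its utility by $\langle\boldsymbol\epsilon\rangle_\lambda/\sigma(\lambda)$ for every $\lambda$. Hence $U\le S$.

The weights $(\lambda\epsilon_1,\bar\lambda\epsilon_2)/\langle\boldsymbol\epsilon\rangle_\lambda$ range over all probability vectors on two points. The minimax theorem and Lemma 2 give
$$\min_{\mathbf x\in\operatorname{conv}\mathcal P}\ \max_k\frac{x_k}{\epsilon_k}=\max_\lambda\ \min_{\mathbf x\in\mathcal P}\frac{\langle\mathbf x\rangle_\lambda}{\langle\boldsymbol\epsilon\rangle_\lambda}=\frac1S .$$
So some $\mathbf x\in\operatorname{conv}\mathcal P$ has $S\mathbf x\le\boldsymbol\epsilon$. If $\lambda$ attains $S$, then
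$$S\sigma(\lambda)\le S\langle\mathbf x\rangle_\lambda\le\langle\boldsymbol\epsilon\rangle_\lambda=S\sigma(\lambda).$$
Thus $\mathbf x$ lies on a supporting line of $\mathcal P$, and is a convex combination of at most two points of $\mathcal P$ on that line. Lemmas 2 and 3 identify these points and give (5), with $J=1$ when $M=2$.

For small $\tau$, the columns in the theorem are nonnegative and sum to $\mathbf 1$. A column (6) contributes exactly $\tau s_j$ to the utility and $\tau s_j\pi_k(\lambda,\theta_j)$ to the $k$th leakage.

Each of $d,c_1,c_2$ is smooth near $\mathbf 1$ and vanishes there together with its gradient. The Hessian quadratic forms at $\mathbf 1$ are $(\boldsymbol\Delta\cdot\mathbf v)^2$ for $d$ and $\operatorname{Var}_{\mathbf p_k}(\mathbf v)$ for $c_k$. Since $\mathbf w^0=\mathbf 1+O(\tau)$, the column $\mathbf w^0$ contributes $O(\tau^2)$ to each quantity.

If the two columns (7) are used, the odd terms of their Taylor expansions about $\mathbf w^0/2$ cancel. Together they contribute $\tau s_j+O(\tau^2)$ to the utility and $\tau s_j\pi_k(\lambda,0)+O(\tau^2)$ to the $k$th leakage.

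By (5), the utility is $\tau S+O(\tau^2)$ and the leakages are at most $\tau\epsilon_k+C'\tau^2$ for some $C'\geq0$. Taking $\tau=t-C't^2/\min_k\epsilon_k$ proves (4). ∎

### C. Proof of Proposition 1

For $x,y\in[(1-\rho)w_{0j},(1+\rho)w_{0j}]$, we have $\Phi(x,y)=(1+O(\rho))(x-y)^2/(2w_{0j})$. Applying (19) to each column and summing proves (9).

Each condition in (10) is the nonvanishing of a rational function of the sources. Neither function is identically zero, as one sees by letting $\mathbf p_1\to\mathbf p_2$ along a direction with $\sum_i\Delta_i^3/p_{2i}^2\ne0$. So (10) holds almost everywhere.

Next, parametrize the scaled column $\mathbf e$ in Lemma 2 by $u$, and let $\mu=\sum_ir_iz_i^3$. The second derivative of $\sum_ir_ie_i\log e_i$ is the reciprocal of the tilted variance of $\mathbf z$, which equals $1/V-\mu u/V^3+O(u^2)$. The second derivatives of $\lambda a\log a+\bar\lambda b\log b$ and of $d$ are $\lambda\bar\lambda/(ab)$ and $1/(ab^2)$. Integrating twice gives
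$$\frac{\langle\mathbf c(\mathbf e)\rangle_\lambda}{d(\mathbf e)}=\sigma_0(\lambda)-\frac u3G(\lambda)+O(u^2),$$
$$G(\lambda)=\frac{\mu}{V^3}-\lambda\bar\lambda(1-2\lambda)-(1-3\lambda)\sigma_0(\lambda).$$
Hence $\sigma(\lambda)<\sigma_0(\lambda)$ unless $G(\lambda)=0$. The function $G$ is rational, and (10) says that $G(0)\ne0$ and $G(1)\ne0$. So $G$ has finitely many zeros in $[0,1]$, all interior.

Suppose $S=S_0$ and let $\lambda$ attain $S$. Since $\sigma\le\sigma_0$, this $\lambda$ also attains $S_0$ and satisfies $\sigma(\lambda)=\sigma_0(\lambda)$. It is therefore one of the zeros of $G$. Stationarity in (8) gives
$$(\epsilon_1-\epsilon_2)\sigma_0(\lambda)=\langle\boldsymbol\epsilon\rangle_\lambda\,\sigma_0'(\lambda).$$
As $\sigma_0>0$, each zero of $G$ allows at most one value of $\epsilon_1/\epsilon_2$.

Finally, (3) and (18) imply, for every nonconstant column,
$$S(\boldsymbol\epsilon)\ge d(\mathbf w)\min_k\frac{\epsilon_k}{c_k(\mathbf w)}.\tag{22}$$
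Take $\mathbf p_1=(2\delta,1-2\delta)$, $\mathbf p_2=(\delta,1-\delta)$ and $\epsilon_1=\epsilon_2=1$. The choice $\lambda=0$ gives $S_0\le\delta/(1-\delta)$. The column $(1,0)$ has $d\ge\delta/3$ and $c_k\le2\delta\log(1/\delta)$, so $S\ge1/(6\log(1/\delta))$. Thus $S/S_0\to\infty$ as $\delta\to0$. ∎

### D. Proof of Proposition 2

Keeping only the largest $s_j$ in the construction of Theorem 1 proves the first assertion.

For the second, fix $R>1$ and let
$$\mathbf p_1=(R\delta,\ \delta,\ 1-(R+1)\delta),\qquad\mathbf p_2=(\delta,\ R\delta,\ 1-(R+1)\delta).$$
Put $n=\log(1/\delta)$, $g_1=\Phi(R,1)$, $g_2=\Phi(1,R)$, and
$$\epsilon_1=R/g_1+1/g_2,\qquad\epsilon_2=1/g_1+R/g_2 .$$
The columns $(1,0,0)$ and $(0,1,0)$ have $\mathbf c/d\le n(R,1)/g_1$ and $\mathbf c/d\le n(1,R)/g_2$, respectively. Applying (18) to both and adding gives $n\langle\boldsymbol\epsilon\rangle_\lambda\ge2\sigma(\lambda)$. Hence $S\ge2/n$.

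Let $Y=1/(\delta n^2)$, with $\delta$ so small that $Y>e$. Consider a column with $a\ne b$, scaled so that $\max\{a,b\}=1$. Let $k=1$ if $a>b$ and $k=2$ otherwise. Since $a-b=(R-1)\delta(w_1-w_2)$, we have $w_k=\max\{w_1,w_2\}$. There are two cases.

If $w_k\ge Y$, then $c_k\ge R\delta w_k(\log Y-1)$. The symbols other than $k$ contribute to $a-b$ with the opposite sign, or not at all. Monotonicity and subadditivity of $\Phi$ therefore give $d\le\delta w_kg_k$. Thus
$$d\le\frac{g_k\,c_k}{R(\log Y-1)}.$$

If $w_k<Y$, then (14) gives $c_k\ge\delta(w_1-w_2)^2/(4Y)$. Since $b\ge1/R$, it also gives $d\le R^3\delta^2(w_1-w_2)^2$. Thus $d\le4R^3c_k/n^2$.

In a two-output mechanism, one column has $a\ge\frac12$. Its scaled entries are at most $2$, so the first case applies to at most one column. At budgets $t\boldsymbol\epsilon$, the utility is therefore at most
$$t\left[\frac{\max_kg_k\epsilon_k}{R(n-2\log n-1)}+\frac{8R^3\max_k\epsilon_k}{n^2}\right].$$
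As $R\to\infty$, both $g_1\epsilon_1/R=1+g_1/(Rg_2)$ and $g_2\epsilon_2/R=1+g_2/(Rg_1)$ tend to $1$. Choosing $R$ large and then $\delta$ small makes the bound at most $(1+2\gamma)t/n\le(\frac12+\gamma)tS$. ∎

### E. Proof of Theorem 2: Lower Bound

*Step 1: One column for each symbol.* For $i\in\mathcal X_+\cup\mathcal X_-$, define $\mathbf v^i$ by
$$v^i_j=\frac{q_i(2T_j-q_j)}{T_i^2}\quad(j\preceq i),\qquad v^i_j=0\quad\text{otherwise}.$$
The sum $\sum_{j\preceq i}q_j(2T_j-q_j)$ telescopes to $T_i^2$, so $\sum_jq_jv^i_j=q_i$. By the ordering of the likelihood ratios,
$$\mathbf p_k\cdot\mathbf v^i\le p_{ki}\quad(k=1,2),\tag{23}$$
with equality for $k=1$ on $\mathcal X_+$ and for $k=2$ on $\mathcal X_-$. Also $v^i_j\le2q_i/T_i$.

For $i$ after $j$, we use $q_i/T_i^2\le1/(T_i-q_i)-1/T_i$ and telescope again to get
$$\sum_iv^i_j\le(2T_j-q_j)\Big(\frac{q_j}{T_j^2}+\frac1{T_j}\Big)=\Big(2-\frac{q_j}{T_j}\Big)\Big(1+\frac{q_j}{T_j}\Big)\le\frac94.\tag{24}$$

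For $i\in\mathcal X_+$, set $\mathbf w^i=\mathbf v^i$. Then $a=p_{1i}$ and $b\le p_{2i}$, so $d(\mathbf w^i)\ge d_i$. Since $\log(v^i_j/p_{ki})\le\ell_{ki}$, inequality (16) with $y=p_{ki}$ gives
$$c_k(\mathbf w^i)\le(\mathbf p_k\cdot\mathbf v^i)(\ell_{ki}-1)+p_{ki}\le p_{ki}\ell_{ki}.$$

For $i\in\mathcal X_-$, set $\mathbf w^i=\mathbf v^i+q_i\mathbf 1$. Then $b=2q_i$ and $a\le p_{1i}+q_i$, so (14) gives $d(\mathbf w^i)\ge\Delta_i^2/(4q_i)\ge d_i/4$. By concavity of the logarithm, for $0\le v\le2q_i/T_i$,
$$\Phi(v+q_i,q_i)=\int_0^v\log\Big(1+\frac x{q_i}\Big)dx\le v\log\Big(1+\frac1{T_i}\Big)\le v\,\ell_{ki}.$$
Now (16) with $y=q_i$ and (23) again give $c_k(\mathbf w^i)\le p_{ki}\ell_{ki}$.

*Step 2: A mechanism for $K$.* Let $\mathbf f$ attain (11), and write $K=K_++K_-$ according to the side. Choose one side. Put $\kappa=4/9$ for $\mathcal X_+$ and $\kappa=4/13$ for $\mathcal X_-$. Use the columns $\kappa f_i\mathbf w^i$ for $i$ on that side, together with the remainder
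$$\mathbf w^0=y\mathbf 1-\kappa\sum_if_i\mathbf v^i.$$
Here $y=1$ for $\mathcal X_+$, and $y=1-\kappa\sum_if_iq_i\ge9/13$ for $\mathcal X_-$. By (24), $\mathbf w^0\ge0$. A side has at most $M-1$ symbols, so there are at most $M$ outputs.

Since $\Phi(x,y)\le y-x$ for $x\le y$, (16) and (23) give $c_k(\mathbf w^0)\le\kappa\sum_if_ip_{ki}\le\kappa\epsilon_k$. The total leakage is thus at most $2\kappa\epsilon_k\le\epsilon_k$. The utility is at least $4K_+/9$ or $K_-/13$, depending on the side. The larger of these is at least $K/(9/4+13)\ge K/16$.

*Step 3: A mechanism for $B$.* Suppose $B>0$, let $\mathcal A$ attain (12), and put $\gamma=B/(2\log(1/\beta))\le\frac12$. Use the two columns $\gamma\mathbf 1_{\mathcal A}$ and $\mathbf 1-\gamma\mathbf 1_{\mathcal A}$.

The first has $c_1\le\gamma\alpha$ and $c_2=\gamma\beta\log(1/\beta)$. By (14) and (16), the second has $c_1\le\alpha\Phi(1,1-\gamma)\le\gamma\alpha$ and $c_2\le\beta\Phi(1-\gamma,1)\le\gamma\beta$. The leakages are therefore at most $2\gamma\alpha\le\epsilon_1$ and $2\gamma\beta\log(1/\beta)\le\epsilon_2$.

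The function $\Phi(\frac34,\beta)-\frac15\log(1/\beta)$ is decreasing on $(0,\frac14]$ and positive at $\frac14$. Hence the utility is at least $\gamma\Phi(\frac34,\beta)\ge B/10$. ∎

### F. Proof of Theorem 2: Upper Bound

Fix a feasible mechanism. Columns with $a=b$ contribute no utility and are ignored. For any other column, put
$$h=(\sqrt a-\sqrt b)^2,\qquad\mathcal A=\{i:|\sqrt{w_i}-\sqrt a|<|\sqrt{w_i}-\sqrt b|\},$$
and let $\alpha=\mathbf p_1(\mathcal A^c)$ and $\beta=\mathbf p_2(\mathcal A)$. The sum of $h$ over the columns is at most $2$.

Off $\mathcal A$ we have $(\sqrt{w_i}-\sqrt a)^2\ge h/4$, and on $\mathcal A$ we have $(\sqrt{w_i}-\sqrt b)^2\ge h/4$. If $a>b$, then $w_i\ge a/4$ on $\mathcal A$. Whether or not $a>b$, it follows that $\beta\le4b/a$ and that $\operatorname{Log}(a/b)\le3\operatorname{Log}(w_i/b)$ on $\mathcal A$. With (15), these facts give
$$\alpha h\le4c_1,\qquad\beta h\le4c_2,\qquad\beta d\le72c_2,\qquad\beta\le4b/a.\tag{25}$$
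Call the column *separating* if $\alpha,\beta\le\frac18$. We charge the separating columns to $B$ and the others to $K$.

*Step 1: Separating columns.* Here $\mathcal A$ and its complement are nonempty, so $\alpha,\beta>0$. The threshold set $\{i:L_i\ge\alpha/\beta\}$ minimizes $\mathbf p_1(\mathcal E^c)/\alpha+\mathbf p_2(\mathcal E)/\beta$ over all sets $\mathcal E$. Comparing with $\mathcal E=\mathcal A$ shows that its two error probabilities are at most $2\alpha$ and $2\beta$. It is therefore admissible in (12). With $y=\log(1/(2\beta))\ge\log4$, we obtain
$$\frac1B\le\frac1y+\frac{2\alpha}{\epsilon_1y}+\frac{2\beta}{\epsilon_2}.$$
By (15) and (25), $d\le2h(1+\log(4/\beta))\le8hy$. Using (25) once more,
$$\frac dB\le8h+\frac{64c_1}{\epsilon_1}+\frac{144c_2}{\epsilon_2}.$$
Summing shows that the separating columns contribute at most $224B$.

*Step 2: A knapsack vector from the other columns.* If $\alpha>\frac18$, set $m=b$. Otherwise $\beta>\frac18$, and we set $m=a$. By (25),
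$$(\sqrt m-\sqrt{\mathbf p_k\cdot\mathbf w})^2\le32c_k\quad(k=1,2),\tag{26}$$
and $m=a$ occurs only if $a<32b$. For $i\in\mathcal X_+\cup\mathcal X_-$, define
$$g_i=(\sqrt{w_i}-\sqrt m)^2,\qquad\omega_i=\min\Big\{1,\ \frac{\operatorname{Log}(w_i/a)}{\ell_{1i}},\ \frac{\operatorname{Log}(w_i/b)}{\ell_{2i}}\Big\}.$$
Write $a_k=\mathbf p_k\cdot\mathbf w$. We have $g_i\le2(\sqrt{w_i}-\sqrt{a_k})^2+64c_k$ by (26), and $\sum_ip_{ki}\operatorname{Log}(w_i/a_k)\le2$ because $\operatorname{Log}x\le1+x$. Hence (15) gives
$$\sum_ip_{ki}\ell_{ki}g_i\omega_i\le\sum_ip_{ki}g_i\operatorname{Log}(w_i/a_k)\le6c_k+128c_k=134c_k.\tag{27}$$
Let $f_i$ be the sum of $g_i\omega_i/134$ over the nonseparating columns. Since $g_i\le w_i+a+b$, we have $f_i\le3/134$. By (27), $\mathbf f$ is feasible in (11). It remains to prove, for each nonseparating column, that
$$d(\mathbf w)\le10^4\sum_id_ig_i\omega_i.\tag{28}$$

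*Step 3: Proof of (28) when $a\le e^6b$.* Put $s=a+b$ and $\omega_i'=\min\{1,\operatorname{Log}(w_i/s)/\ell_{1i}\}$. By (15), $d\le14h\le14(a-b)^2/s$. Since $a-b=\sum_i\Delta_i(w_i-m)$, Cauchy–Schwarz gives
$$(a-b)^2\le\Big[\sum_i\frac{\Delta_i^2}{q_i}\,g_i\omega_i'\Big]\Big[\sum_i\frac{q_i(\sqrt{w_i}+\sqrt m)^2}{\omega_i'}\Big].\tag{29}$$

For the first factor, $\ell_{2i}\le\ell_{1i}\operatorname{Log}L_i$ implies $\omega_i'\le\omega_i\operatorname{Log}L_i$. Also $\Delta_i^2/q_i\le4(\sqrt{p_{1i}}-\sqrt{p_{2i}})^2$. By (15), the first factor is at most $12\sum_id_ig_i\omega_i$.

For the second factor, consider first the symbols with $w_i\ge sT_i^{-1/2}$. For these, $\omega_i'\ge\frac12$ and $w_i\ge m$, so their terms sum to at most $8\sum_iq_iw_i\le8s$. Every other term is at most $4sq_iT_i^{-1/2}\ell_{1i}$. Since $\int_0^1x^{-1/2}(1+\log(1/x))\,dx=6$, applying (17) to both sides bounds their sum by $48s$.

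The second factor is thus at most $56s$, and (28) follows from $14\cdot12\cdot56<10^4$.

*Step 4: Proof of (28) when $a>e^6b$.* Now $m=b$. Put $u=\log(a/b)>6$ and
$$\mathcal G=\{i\in\mathcal X_+:\ L_i\ge a/(4b),\ \ w_i\ge\tfrac a8T_i^{-1/2}\}.$$
The symbols with $L_i<a/(4b)$ contribute at most $a/4$ to $\sum_ip_{1i}w_i=a$. All other symbols lie in $\mathcal X_+$, where $q_i=p_{1i}$. By (17), those of them outside $\mathcal G$ contribute at most $\frac a8\int_0^1x^{-1/2}dx=a/4$. Hence
$$\sum_{i\in\mathcal G}p_{1i}w_i\ge a/2.\tag{30}$$

Fix $i\in\mathcal G$, and write $\nu=\log L_i$ and $\ell=\ell_{1i}$. Then $\nu\ge u/2>2$, so $d_i\ge p_{1i}\nu/2$. Also $w_i\ge a/8\ge4b$, so $g_i\ge w_i/4$. The lower bound on $w_i$ further gives
$$\ell\le1+2\log(8w_i/a)\le6\operatorname{Log}(w_i/a),$$
$$\operatorname{Log}(w_i/b)\ge1+u-\log8+\tfrac12(\ell-1)\ge\tfrac12(u+\ell).$$
We have $\ell_{2i}=\ell+\nu$, and $\nu(u+\ell)/(\nu+\ell)$ is a weighted average of $u$ and $\nu$. Therefore
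$$\nu\omega_i\ge\min\Big\{\frac\nu6,\ \frac{\nu(u+\ell)}{2(\nu+\ell)}\Big\}\ge\frac u{12}.$$
So $d_ig_i\omega_i\ge p_{1i}w_iu/96$. By (30), $\sum_id_ig_i\omega_i\ge au/192\ge d(\mathbf w)/192$, which proves (28).

Summing (28) over the nonseparating columns and adding Step 1 bounds the utility by $134\cdot10^4K+224B$. ∎

## VI. ILLUSTRATION OF RESULTS

We first revisit two source pairs studied numerically in [1], with $\epsilon_1=\epsilon_2=1$ in (4).

For $\mathbf p_1=(0.05,0.95)$ and $\mathbf p_2=(0.10,0.90)$, formula (8) gives $S_0=1/36$. The column $(1,0)$ in (22) gives $S\ge(1-\log2)/(2\log10)>0.0666$. As the leakage tends to zero, the optimal exponent is thus more than $2.39$ times that of any perturbative mechanism.

For $\mathbf p_1=(0.05,0.95)$ and $\mathbf p_2=(0.95,0.05)$, the function $\sigma_0$ is constant. Take $\lambda=0$ and replace $\sigma$ by $\sigma_0$ in the definition of $F$. The right side of (21) becomes $(p_{21}p_{22})^2(x-1)^2\ge0$, so $F\ge0$ and $\sigma(0)=\sigma_0(0)$. Hence $S=S_0$. This pair violates (10), which is consistent with the close agreement that [1] reports for it.

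The term $B$ cannot be removed from Theorem 2. Let $\mathbf p_1=(1-\delta,\delta)$, $\mathbf p_2=(\delta,1-\delta)$ and $\epsilon_1=\epsilon_2=\delta\log(1/\delta)$. For small $\delta$, we have $B=\log(1/\delta)$, whereas $K=O(\delta\log^2(1/\delta))$.

Finally, (17) and $\log L_i\le L_i-1$ give $\sum_ip_{ki}\ell_{ki}\le5$. The constant vector $f_i=\min\{\epsilon_1,\epsilon_2,5\}/5$ is therefore feasible in (11). Since $\sum_id_i=D(\mathbf p_1\|\mathbf p_2)$,
$$U(\boldsymbol\epsilon)\ge\tfrac1{80}\min\{\epsilon_1,\epsilon_2,5\}\,D(\mathbf p_1\|\mathbf p_2).$$
A fixed leakage budget preserves a fixed fraction of the non-private exponent, however large the entropies of the sources are.

## VII. DISCUSSION AND CONCLUDING REMARKS

We have determined the high privacy limit of binary hypothesis testing under two mutual information constraints, and characterized the whole tradeoff up to absolute constants. Small mutual information does not force a mechanism to be close to a perfectly private one in the relative sense that the E-IT approximation requires. An optimal mechanism generically spends leakage on rare, informative outputs. Applications that cannot tolerate such outputs need a pointwise privacy constraint in addition to the average one.

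The best constants in (13) remain unknown. It is also open whether a formula of the same kind holds for more than two hypotheses, where the symbols have no single likelihood-ratio order.
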